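# Minimality by Rotation: A Short Proof of the e/ℓ Bound for Greedy Grouping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who knows how a table was anonymized can discard every input on which the algorithm would have acted differently. Cormode, Li, Li and Srivastava showed that this *minimality attack* has limited effect on their Greedy Grouping algorithm. Under binary ℓ-diversity and a uniform prior, the attacker's belief that a given individual is positive stays below $e/\ell$.

We give a short, self-contained proof of this theorem. One exchange of two rows bounds the belief by a ratio of two counts, and one rotation argument evaluates both. The proof needs no induction and no binomial sums, and it also recovers the exact worst-case belief.

## 1. INTRODUCTION

Anonymization lets a data owner share a table while limiting what can be learned about any one person in it. A common approach is to publish the rows in groups, hiding which sensitive value belongs to which member. Under ℓ-diversity [5], no sensitive value may account for more than a $1/\ell$ fraction of a group. Small groups make the data more useful, so algorithms tend to enlarge a group only when they must. Wong *et al.* [8] observed that this leaks information: a large group shows that the smaller candidates failed.

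How much can leak? Cormode *et al.* [2] studied Greedy Grouping (GG), an algorithm designed to be vulnerable. Their main theorem [2, Theorem 6] states that, for binary ℓ-diversity and a uniform prior, the attacker's confidence is always below $e/\ell$. Their proof, the only earlier one we know, first compares adjacent buckets of rows by pairing terms in a weighted sum. It then counts, by induction, the inputs with each possible number of positive values in the first bucket. Finally it evaluates two binomial sums over these counts and bounds their quotient.

**Contributions and Organization.** Section 2 sets out the model, which is that of [2]. Section 3 states the theorem and explains the idea of the new proof, which is to examine prefixes of a group at two scales. Prefixes made of whole buckets determine which inputs are possible. Prefixes made of single rows determine which of those inputs have a positive first row. Both conditions are instances of one counting problem, which rotation solves directly. Appendix A credits earlier work, Appendix B gives an example, and Appendix C contains the complete proof.

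## 2. ANONYMIZATION AND MINIMALITY

### 2.1 Greedy Grouping

Each row of the table has a sensitive value that is either *positive* or *negative*. Fix a positive integer ℓ. A set of $t$ rows is *unsafe* if more than $t/\ell$ of them are positive, and *safe* otherwise. Binary ℓ-diversity requires every published group to be safe.

GG sorts the rows by their public attributes and cuts them into *buckets* of ℓ consecutive rows. It opens a group with the first unused bucket and appends buckets until the group is safe. It then starts the next group. Rows left over at the end are discarded. For each group, the output reveals the members and the number of positive values, but not who holds them.

### 2.2 The Attack

The attacker knows the algorithm, the value of ℓ and the order of the rows. Under the uniform prior, all assignments of values that would produce the observed output are equally likely. GG starts afresh with each group, so the conditions on different groups are independent, and we may study one group at a time.

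Consider a group of $m$ buckets $b_1,\dots,b_m$, with rows numbered $1,\dots,n$, where $n=m\ell$. Rows in the same bucket are interchangeable. We write $p(b_i)$ for the attacker's probability that a given row of $b_i$ is positive.

## 3. ANALYSIS OF GREEDY GROUPING

### 3.1 Possible Worlds at Two Scales

Suppose $m\ge2$. This forces $\ell\ge2$, since every bucket is safe when $\ell=1$. The first $m-1$ buckets together are unsafe, so they contain at least $m$ positives. The whole group is safe, so it contains exactly $m$.

DEFINITION 1 (WORLDS). *A* world *is a choice of $m$ positive rows among the $n$. For $s\in\{1,\ell\}$, let $A_s$ be the set of worlds whose prefixes of lengths $s,2s,\dots,n-s$ are all unsafe.*

GG forms the observed group exactly for the worlds in $A_\ell$, so the attacker's belief is uniform on $A_\ell$. (Counting permutations of the values, as in [2], would multiply every count by the same factor $m!\,(n-m)!$.)

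### 3.2 Bounding the Attacker's Belief

THEOREM 2. *Under binary ℓ-diversity and the uniform prior, every bucket $b_i$ of every group output by GG has $p(b_i)<e/\ell$. More precisely, if the group has $m\ge2$ buckets, $n=m\ell$ and $r=\min(m,\ell)$, then*

$$
\ell\,p(b_i)\;\le\;\ell\,p(b_1)\;=\;\frac{\binom{n-2}{m-1}}{\binom{n-\ell-1}{m-1}}\;\le\;\Bigl(1+\frac1{r-1}\Bigr)^{r-1}<e .
$$

The proof in Appendix C rests on two observations. First, take a world of $A_\ell$ and move any one of its positives to row 1, unless row 1 is already positive. Every proper prefix is then unsafe, so $p(b_i)\le|A_1|/|A_\ell|$.

Second, the last $s$ rows of a world in $A_s$ are negative. If we place $m$ positives arbitrarily in the other rows and cut those rows into blocks of length $s$, exactly one cyclic rotation of the blocks gives a world in $A_s$. This determines both $|A_1|$ and $|A_\ell|$.

## 4. CONCLUSIONS AND FUTURE WORK

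The $e/\ell$ bound for GG follows from counting rotations of rows and rotations of buckets. Like the original proof, the argument relies on a binary sensitive attribute and a uniform prior. Cormode *et al.* suggest that the bound also holds when several values are sensitive. We do not settle that question: different prefixes can then be unsafe because of different values, and our count does not cover this.

## APPENDIX

## A. A BRIEF HISTORY OF THE IDEAS

Attacks that exploit knowledge of the algorithm were introduced in [8, 10], and Xiao *et al.* [9] designed algorithms that resist them. The $e/\ell$ bound is due to Cormode *et al.* [2]. So are the observation that the first bucket is the most exposed, the exact value of $p(b_1)$, and the final step of bounding a product by its largest factor.

The rotation principle is the cycle lemma of Dvoretzky and Motzkin [3], in the form associated with Raney [6]. We include its standard proof. The number $|A_1|$ is a classical ballot number [7], and rotating whole blocks of a path is also an established technique; see Chapman *et al.* [1].

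A close analogue occurs for prime parking functions of length $m$. Kalikow's rotation argument shows that there are $(m-1)^{m-1}$ of them, and $m^{m-2}$ of them begin with a 1 (see [4, Section 1 and Theorem 2.1]). Their expected number of 1s is therefore $(1+\frac1{m-1})^{m-1}$, which is the limit of $\ell\,p(b_1)$ as $\ell\to\infty$.

Our contribution is to express the attacker's worst-case belief as $|A_1|/|A_\ell|$, so that one count at two block sizes gives the whole theorem.

## B. AN EXAMPLE

Let $\ell=m=3$. There are $\binom63=20$ ways to place three positives in the first two buckets. One of the two bucket rotations works for each, so $|A_3|=10$. There are $\binom83=56$ ways to place them in the first eight rows. One of the eight row rotations works for each, so $|A_1|=7$. Hence $p(b_1)=7/10$.

To check this directly, note that $A_3$ has one world with bucket counts $(3,0,0)$ and nine with counts $(2,1,0)$. Row 1 is positive in the former and in six of the latter.

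## C. DETAILED TECHNICAL MATERIAL

In both lemmas, $m,\ell\ge2$ and $n=m\ell$.

### C.1 Exchanging Two Rows

LEMMA 3. *For every $i$, $p(b_i)\le|A_1|/|A_\ell|$, with equality for $i=1$.*

PROOF. Fix a row $x\in b_i$. In each world of $A_\ell$ where $x$ is positive, exchange the values of rows $1$ and $x$. This map is injective, makes row 1 positive, and removes no positives from any prefix.

Let $0<t<n$ and $j=\lfloor t/\ell\rfloor$. After the exchange, the first $t$ rows contain at least $j+1>t/\ell$ positives. They are supplied by row 1 if $j=0$, and by the unsafe prefix of length $j\ell$ otherwise. So the image lies in $A_1$, which proves the inequality.

Every world of $A_1$ lies in $A_\ell$ and has row 1 positive. If $x\in b_1$, the exchange preserves the count in each bucket, so applying it to such a world gives a preimage. The map is then onto $A_1$. □

### C.2 Counting by Rotation

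LEMMA 4. *For $s\in\{1,\ell\}$,*

$$
|A_s|=\frac{s}{n-s}\binom{n-s}{m}=\frac sm\binom{n-s-1}{m-1}.
$$

PROOF. In a world of $A_s$, the first $n-s$ rows contain more than $m-s/\ell\ge m-1$ positives, and hence all $m$ of them. So consider the $\binom{n-s}{m}$ placements of $m$ positives in these rows.

Cut the rows into $q=(n-s)/s$ blocks of length $s$. Give a block with $c$ positives the integer weight $c\ell/s-1$, and let $S_j$ be the total weight of the first $j$ blocks. These $j$ blocks together are unsafe exactly when $S_j>0$. Thus a placement belongs to $A_s$ exactly when $S_1,\dots,S_q$ are all positive. For every placement, $S_0=0$ and $S_q=n/s-q=1$.

Now move the first $k$ blocks to the end, where $0\le k<q$. The new partial sums are

$$
S_j-S_k\quad(k<j<q)\qquad\text{and}\qquad 1+S_j-S_k\quad(0\le j\le k).
$$

Since these are integers, they are all positive exactly when $k$ is the last index at which $S_0,\dots,S_{q-1}$ attains its minimum. So each placement is sent into $A_s$ by exactly one of the $q$ rotations.

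Each rotation permutes the placements, so it sends exactly $|A_s|$ of them into $A_s$. Therefore $q\,|A_s|=\binom{n-s}{m}$. □

### C.3 Proof of Theorem 2

PROOF. If $m=1$, the group has at most one positive among ℓ interchangeable rows, so $p(b_1)\le1/\ell$. If $m\ge2$, Lemmas 3 and 4 give

$$
\ell\,p(b_i)\le\ell\,p(b_1)=\frac{\binom{n-2}{m-1}}{\binom{n-\ell-1}{m-1}}
=\prod_{j=1}^{m-1}\Bigl(1+\frac{\ell-1}{n-\ell-j}\Bigr)
\le\Bigl(1+\frac1{m-1}\Bigr)^{m-1}<e,
$$

because $n-\ell-j\ge n-\ell-m+1=(m-1)(\ell-1)$. This proves $p(b_i)<e/\ell$.

For the refinement, the ratio of binomial coefficients equals

$$
\frac{(n-2)!\,(n-m-\ell)!}{(n-m-1)!\,(n-\ell-1)!},
$$

which is symmetric in $m$ and ℓ. So the same bound holds with ℓ in place of $m$, and hence with $r=\min(m,\ell)$. □

**Tightness.** For fixed $m$, each factor of the product tends to $1+\frac1{m-1}$ as $\ell\to\infty$. Letting $m$ grow as well shows that no constant smaller than $e$ works for all $m$ and ℓ.
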